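\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{{\cal K}}

\title{Failure of the one-sided strong law for\\
a Bayesian Skeptic who mixes Markov orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the biased-coin game in which Skeptic may only buy tickets.
He plays the Bayesian strategy for a mixture over Markov orders, with a
fixed beta prior in each context. For order zero this strategy is known to
weakly force the one-sided strong law of large numbers (SLLN) at the rate
$\sqrt{\log n/n}$. We prove that if infinitely many orders have positive
weight, then it does not weakly force the one-sided SLLN at all, whatever the
weights are. There is a path on which the capital tends to zero while the
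frequency of heads infinitely often exceeds the ticket price by a fixed
amount. If the number of orders is finite and at least two, the rate is
$(\log n/n)^{1/4}$, and this is sharp up to a constant. Only a single order
retains the rate $\sqrt{\log n/n}$, and in that case we find the sharp
convergence factor. When selling is allowed, every one of these priors
attains the rate $O(\sqrt{\log n/n})$.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
beta-binomial distribution, game-theoretic probability, Kullback divergence,
Markov order, one-sided strategy, run-length limited sequence, universal prior.

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk (2001)\cite{sv}, a limit
theorem is proved by a betting strategy which becomes rich on every path
violating it. Kumon, Takemura and Takeuchi (2008)\cite{ktt} observed that in
coin tossing an ordinary Bayesian bettor is such a strategy. With a beta
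prior he weakly forces SLLN at the rate $\sqrt{\log n/n}$, although Reality
need not follow his model. Their Theorem 5.1 gives the same rate for the
one-sided SLLN when he is only allowed to buy. They close by proposing richer
priors, among them mixtures of Markov chains of various orders. Takeuchi,
Kumon and Takemura (2010)\cite{tkt} carried this out for the game with
selling, using mixtures like those of twice-universal coding \cite{bryabko}.

With selling, enriching the prior is harmless, because the capital of a
mixture is the mixture of the capitals. In this paper we determine what
happens to the one-sided theorem. We take independent beta priors with fixed
parameters for the transition probabilities, and arbitrary weights on the
orders. The answer depends on the number of orders with positive weight.
\begin{itemize}
\item For infinitely many orders, the one-sided SLLN is not weakly forced
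(Theorem \ref{thm:infinite}). On a suitable path Skeptic's capital tends to
zero, and it is exponentially small at infinitely many times when the
frequency of heads exceeds the price by a fixed amount.
\item For finitely many orders, at least two, the exact order of the rate is
$(\log n/n)^{1/4}$ (Theorem \ref{thm:finite}).
\item For the single order $k$ the rate is $\sqrt{\log n/n}$, with the sharp
factor $\sqrt{2^k\rho(1-\rho)}$, where $\rho$ is the price
(Theorem \ref{thm:single}).
\end{itemize}
The first statement is our main result. Each component of the prior succeeds
by itself, and yet no choice of infinitely many positive weights rescues the
mixture.

One-sided strategies were also studied by Kumon and Takemura \cite{kumon} and
by Sato, Miyabe and Takemura \cite{smt}. The latter reach the validity part of
the Erd\H{o}s--Feller--Kolmogorov--Petrowsky law by mixing constant buying
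proportions. The closest negative results that we know are those of Gr\"unwald
and Langford \cite{gl} and Gr\"unwald and van Ommen \cite{go}, where Bayesian
procedures are inconsistent for misspecified classification and regression
models, and that of D.~Ryabko \cite{dryabko}, where every mixture over a
specially constructed class has linear regret. Kleinberg et al.\ \cite{klst}
emphasize that a forecaster with low regret in one score may serve a decision
maker badly. In our results the model is the standard one and cannot be chosen
to suit the proof, and Reality has to defeat every sequence of weights. We
know of no earlier lower bound for these one-sided strategies.

Section \ref{sec:notation} describes the game and the priors. Sections
\ref{sec:single}, \ref{sec:finite} and \ref{sec:infinite} treat one order,
finitely many orders and infinitely many orders, respectively. In Section
\ref{sec:reality} we construct the strategies of Reality needed for the main
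theorem. Sections \ref{sec:infinite} and \ref{sec:reality} can be read
directly after Section \ref{sec:notation}. Section \ref{sec:remarks} contains
concluding remarks.

\section{Notations on the one-sided game}
\label{sec:notation}

The price $0<\rho<1$ is fixed. Heads is written as 1 and tails as 0.

\medskip\noindent
\textsc{One-Sided Biased-Coin Game}\\
\textbf{Protocol:}
\begin{quote}
$\K_0:=1$.\\
FOR $n=1,2,\dots$:\\
\hspace*{1em}Skeptic announces $M_n\ge 0$.\\
\hspace*{1em}Reality announces $y_n\in\{0,1\}$.\\
\hspace*{1em}$\K_n=\K_{n-1}+M_n(y_n-\rho)$.\\
END FOR
\end{quote}

Write $\xi^n=y_1\dots y_n$, $h_n=y_1+\dots+y_n$ and $\bar x_n=h_n/n-\rho$. A
strategy with nonnegative capital \emph{weakly forces} an event if
$\limsup_n\K_n=\infty$ on every path outside it. The one-sided SLLN is the
event $\limsup_n\bar x_n\le0$. We write $D(p\|q)$ for the Kullback divergence
between two coins. We use Pinsker's inequality $D(p\|q)\ge2(p-q)^2$, and
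Ville's inequality $P(\sup_tX_t\ge x)\le X_0/x$ for a nonnegative
supermartingale $X$.

Put $y_i=0$ for $i\le0$. The \emph{$k$-context} of round $i$ is the word
$y_{i-k}\dots y_{i-1}$. Let $N_n(z)$ be the number of rounds $1\le i\le n$ at
which an occurrence of the word $z$ ends, and let $T_n(c)=N_n(c0)+N_n(c1)$.
Fix $\alpha,\beta>0$ and put
\[
N'_n(c1)=\alpha+N_n(c1),\quad N'_n(c0)=\beta+N_n(c0),\quad
T'_n(c)=\alpha+\beta+T_n(c).
\]
The prior of order $k\ge0$ is
\[
Q_k(\xi^n)=\prod_{c\in\{0,1\}^k}\frac{B(N'_n(c1),N'_n(c0))}{B(\alpha,\beta)} .
\]
Its probability of heads in round $n+1$ is $p^k_{n+1}=N'_n(c1)/T'_n(c)$, where
$c$ is the $k$-context of that round. This is the Markovian prior of
\cite{tkt}, apart from the treatment of the first $k$ rounds. Skeptic's prior
is
\[
Q=\sum_{k\ge0}w_kQ_k,\qquad w_k\ge0,\quad \sum_kw_k=1,\qquad S=\{k:w_k>0\}.
\]
His probability of heads is $p_{n+1}=\sum_k\pi_n(k)p^k_{n+1}$, where
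$\pi_n(k)=w_kQ_k(\xi^n)/Q(\xi^n)$ is the posterior weight of order $k$.

If selling is allowed, the Bayesian strategy is
$M_n/\K_{n-1}=(p_n-\rho)/(\rho(1-\rho))$. Its capital is
$\K_n=Q(\xi^n)/(\rho^{h_n}(1-\rho)^{n-h_n})$; see Theorems 3.1 and 4.1 of
\cite{ktt}. The conditional expectation of each increment of the log capital is
concave in the betting proportion. Hence the Bayesian strategy of the one-sided
game, which maximizes the expected log capital under $Q$, is the positive part
of this strategy. Let $\K^+_n$ be its capital and $\K_n^-$ that of the negative
part. With
\[
\ell(p,1)=\log\frac p\rho,\qquad \ell(p,0)=\log\frac{1-p}{1-\rho},
\]
we have
\[
\log\K_n^+=\sum_{i\le n}\ell(p_i\vee\rho,y_i),\quad
\log\K_n^-=\sum_{i\le n}\ell(p_i\wedge\rho,y_i),\quad \K_n=\K_n^+\K_n^- .
\]
We write $\K^k_n$ and $\K^{k,\pm}_n$ for these processes when $Q=Q_k$.

By Stirling's formula, uniformly for $a\ge\alpha$ and $b\ge\beta$,
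\begin{equation}
\label{eq:stirling}
\log B(a,b)=a\log\frac a{a+b}+b\log\frac b{a+b}-\frac12\log\frac{ab}{a+b}+O(1).
\end{equation}
It follows that for integers $h,h^*\ge0$
\begin{equation}
\label{eq:regret}
(1+h+h^*)^{-C}\le
\frac{B(\alpha+h,\beta+h^*)/B(\alpha,\beta)}{\max_pp^h(1-p)^{h^*}}\le1,
\end{equation}
where $C$ depends only on $\alpha,\beta$. Let $\hat Q_k(\xi^n)$ be the maximum
likelihood over all transition probabilities of order $k$. It is nondecreasing
in $k$. Applying \eqref{eq:regret} to one fixed order in $S$, we get
\begin{equation}
\label{eq:twosided}
\log\K_n\ge nD(h_n/n\|\rho)-O(\log n),\qquad Q(\xi^n)\ge2^{-n}e^{-O(\log n)} .
\end{equation}
Thus with selling, every $Q$ weakly forces $\bar x_n=O(\sqrt{\log n/n})$.

\section{Capital process for a single order}
\label{sec:single}

In this section and the next, constants may depend on $\rho,\alpha,\beta$ and
on the finitely many orders and weights involved. For $a,b>0$ let
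\[
\Phi(a,b)=\max_{0<p<1}\{a\ell(p,1)+b\ell(p,0)\}
=(a+b)D\Bigl(\frac a{a+b}\Big\|\rho\Bigr).
\]
Let $\Phi^+$ and $\Phi^-$ be the maxima over $p\ge\rho$ and $p\le\rho$. They
are attained at $\frac a{a+b}\vee\rho$ and $\frac a{a+b}\wedge\rho$, and
$\Phi=\Phi^++\Phi^-$. For a given order $k$ put
\[
\Psi_n^\pm=\sum_{c\in\{0,1\}^k}\Phi^\pm(N'_n(c1),N'_n(c0)),\qquad
\Psi_n=\Psi_n^++\Psi_n^- .
\]
By \eqref{eq:stirling},
\begin{equation}
\label{eq:psi}
\log\K^k_n=\Psi_n-\frac12\sum_c\log\frac{N'_n(c1)N'_n(c0)}{T'_n(c)}+O(1).
\end{equation}

The next lemma is the usual comparison for following the leader (see
\cite[Chapter 3]{cl}, and \cite{lss} for general proper losses), applied to
the two parts of the strategy.

\begin{lemma}
\label{lem:single}
Uniformly over all paths,
$\ \Psi_n^+-2^{k-1}\log n-O(1)\le\log\K_n^{k,+}\le\Psi_n^+$.
\end{lemma}

\begin{proof}
Let $p=a/(a+b)$. The maximizer $p\vee\rho$ for $(a,b)$ is a candidate for the
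next maximum, so
$\Phi^+(a+y,b+1-y)\ge\Phi^+(a,b)+\ell(p\vee\rho,y)$. The same holds for
$\Phi^-$ with $p\wedge\rho$. Summing over the rounds gives
$\log\K_n^{k,\pm}\le\Psi_n^\pm$. The lower bound follows from
$\log\K^{k,+}_n=\log\K^k_n-\log\K^{k,-}_n$ and \eqref{eq:psi}.
\end{proof}

As a maximum of linear functions, $\Phi^+$ is subadditive. Hence, with
$n'=n+2^k(\alpha+\beta)$ and $h'_n=h_n+2^k\alpha$,
\begin{equation}
\label{eq:singlelower}
\log\K_n^{k,+}\ge n'D\Bigl(\frac{h'_n}{n'}\vee\rho\,\Big\|\,\rho\Bigr)
-2^{k-1}\log n-O(1).
\end{equation}
Here $h_n'/n'=\rho+\bar x_n+O(1/n)$.

For lower bounds on the rate we need paths with prescribed counts. Let $b_p(z)$
be the probability of the word $z$ under independent tosses with bias $p$.
For $m\ge1$ put $\chi(z_0\dots z_m)=(-1)^{z_0+z_m}$. Summing $\chi$ over its
first or its last letter gives zero. For $m=0$ put $\chi=0$ and take $v=0$
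below.

\begin{lemma}
\label{lem:track}
For each $m\ge0$ there is $\kappa>0$ with the following property. Let
$(u_t,v_t)$ be a continuous, piecewise smooth curve tending to $(0,0)$, with
$t(|u_t'|+|v_t'|)\le\kappa$ for large $t$. Then there is a path such that
\[
N_n(z)=n\bigl(b_{\rho+u_n}(z)+v_n\chi(z)\bigr)+O(1),\qquad z\in\{0,1\}^{m+1}.
\]
\end{lemma}

\begin{proof}
Regard a word of length $m+1$ as an edge from its first $m$ letters to its
last $m$ letters. Call a vector on the edges balanced if inflow equals outflow
at each vertex. In the affine space of balanced vectors of total mass one,
choose a simplex with positive rational vertices and with $b_\rho$ in its
interior. Multiply the vertices by a common denominator to get integer vectors
$e_i$. By Euler's theorem, $e_i$ is the count vector of a closed walk starting
at $0^m$.

Let $Z_t=t(b_{\rho+u_t}+v_t\chi)$. If $\kappa$ is small, $Z'_t$ lies in the
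simplex for all $t$ beyond some $t_0$. Thus $Z_t'=\sum_i\lambda_i(t)e_i$ with
bounded $\lambda_i\ge0$. Reality plays the $i$-th closed walk each time
$\int_{t_0}^t\lambda_i$ reaches a new integer. At parameter $t$ her counts are
$Z_t+O(1)$ and she has made $t+O(1)$ moves.
\end{proof}

On such a path $\bar x_n=u_n+O(1/n)$. If $c$ is the current $m$-context, then
\begin{equation}
\label{eq:pred}
p^j_{n+1}=\rho+u_n+O(1/n)\ \ (j<m),\qquad
p^m_{n+1}=\rho+u_n+\frac{v_n\chi(c1)}{b_{\rho+u_n}(c)}+O(1/n).
\end{equation}
All counts are of order $n$, so \eqref{eq:psi} gives, for $j\le m$,
\begin{equation}
\label{eq:cap}
\log\K_n^j=nD(\rho+u_n\|\rho)+1_{\{j=m\}}\,nI_n-2^{j-1}\log n+O(1),
\end{equation}
where
\[
I_n=\sum_cb_{\rho+u_n}(c)\,
D\Bigl(\rho+u_n+\frac{v_n\chi(c1)}{b_{\rho+u_n}(c)}\Big\|\rho+u_n\Bigr),
\qquad 2v_n^2\le I_n\le Cv_n^2
\]
for large $n$.

\begin{theorem}
\label{thm:single}
Let $S=\{k\}$. Then
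\[
\limsup_n\frac{\sqrt n\,\bar x_n}{\sqrt{\log n}}>\sqrt{2^k\rho(1-\rho)}
\ \Rightarrow\ \limsup_n\K_n^+=\infty .
\]
For every $0<\gamma<\sqrt{2^k\rho(1-\rho)}$ there is a path on which
$\sqrt n\,\bar x_n/\sqrt{\log n}\to\gamma$ and $\K_n^+\to0$.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:singlelower}, because
$D(\rho+u\|\rho)$ increases for $u>0$ and is asymptotic to
$u^2/(2\rho(1-\rho))$ as $u\to0$. For the second, apply Lemma \ref{lem:track}
with $m=k$, $v_t=0$ and $u_t=\gamma\sqrt{\log t/t}$. By \eqref{eq:pred},
Skeptic buys in all late rounds. Hence $\log\K_n^+=\log\K_n^k+O(1)$, which
tends to $-\infty$ by \eqref{eq:cap}.
\end{proof}

\begin{remark}
For $k=0$ the first claim is Theorem 5.1 of \cite{ktt}. The argument there
compares two log capitals up to an unspecified multiple of $\log n$. Lemma
\ref{lem:single} supplies the multiple.
\end{remark}

\section{Capital process for finitely many orders}
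\label{sec:finite}

With two orders, Reality can move posterior weight to the higher order while
Skeptic is buying, and move it back while he is not. Each such cycle costs him
a multiple of $\log n$ in log capital, and takes only $O(\sqrt{n\log n})$
rounds. We show that she cannot do essentially better.

\begin{theorem}
\label{thm:finite}
Let $2\le|S|<\infty$. There are constants $0<\gamma<\Gamma<\infty$ such that
\[
\limsup_n\Bigl(\frac n{\log n}\Bigr)^{1/4}\bar x_n>\Gamma
\ \Rightarrow\ \limsup_n\K_n^+=\infty,
\]
while on some path
\[
\limsup_n\Bigl(\frac n{\log n}\Bigr)^{1/4}\bar x_n\ge\gamma
\quad\text{and}\quad
\log\K_n^+\le-\gamma\sqrt{n\log n}\ \text{ for all large }n .
\]
\end{theorem}

\begin{proof}
Let $m=\max S$ and $\Delta_n=\log\K_n^+-\log\K_n^{m,+}$.

\smallskip
\emph{Skeptic's guarantee.}
By \eqref{eq:singlelower} and Pinsker's inequality, it suffices to prove that
$\Delta_n\ge-C\sqrt{n\log n}$ on every path.

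Fix a large $n$. For an $m$-context $c$, let $f_j(y|c)$ be the probability
that order $j\le m$ gives to $y$ in that context after round $n$. These
probabilities are at least a constant times $1/n$. Hence by
\eqref{eq:stirling}
\[
\log Q_j(\xi^n)=\sum_{c,y}N'_n(cy)\log f_j(y|c)+O(\log n).
\]
Suppose that $\pi_n(j)\ge n^{-2}$, so that $\log(Q_m/Q_j)\le C\log n$. Put
$r_{cy}=f_j(y|c)/f_m(y|c)$. Since $\sum_yN'_n(cy)(r_{cy}-1)=0$ for each $c$,
\[
\sum_{c,y}N'_n(cy)\,(r_{cy}-1-\log r_{cy})\le C\log n .
\]
All terms are nonnegative, and $e^{-s}-1+s\ge\min(s,s^2)/3$ for $s\ge0$.
Therefore
\[
-\log r_{cy}\le\eta_n(cy):=
C\Bigl(\sqrt{\frac{\log n}{N'_n(cy)}}+\frac{\log n}{N'_n(cy)}\Bigr).
\]
The orders with $\pi_n(j)<n^{-2}$ have total weight at most $|S|n^{-2}$. So the
mixture gives to $y$ a probability of at least
$(1-|S|n^{-2})e^{-\eta_n(cy)}f_m(y|c)$.

Now $\ell(p\vee\rho,y)$ is a nondecreasing 1-Lipschitz function of the
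logarithm of the probability given to $y$. Hence
$\Delta_{n+1}-\Delta_n\ge-\eta_n(cy)-O(n^{-2})$ if round $n+1$ has context $c$
and outcome $y$. In each such round $N'(cy)$ increases by one. Summing, we get
$\Delta_n\ge-C(\sqrt{n\log n}+\log^2n)$.

\smallskip
\emph{Reality's path.}
We apply Lemma \ref{lem:track} to a curve defined separately on each interval
$[n,2n]$, where $n$ is a large power of two. Put
\[
V=\Bigl(\frac{2^m\log n}n\Bigr)^{1/2},\qquad
U=\frac{2V}{\min_{|c|=m}b_\rho(c)},\qquad
\epsilon=\gamma\Bigl(\frac{\log n}n\Bigr)^{1/4}.
\]
The curve moves at speed $\kappa/(2n)$. It goes from $(0,0)$ to $(-U,0)$, and
then repeats the cycle
\[
(-U,0)\to(U,0)\to(U,V)\to(-U,V)\to(-U,0)
\]
as many times as possible before time $3n/2$. The number of cycles is of order
$\sqrt{n/\log n}$. It then goes along $v=0$ to $(\epsilon,0)$, returns to
$(0,0)$, and waits there until time $2n$.

Let $g=2^{m-1}-2^{\min S-1}\ge1/2$. By \eqref{eq:cap}, for $n\le t\le2n$,
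\begin{align*}
\log\pi_t(m)&\ge-g\log n-O(1)&&\text{always},\\
\log\pi_t(m)&=-g\log n+O(1)&&\text{if }v_t=0,\\
\pi_t(m)&=1-O(1/n)&&\text{if }v_t=V.
\end{align*}
We follow $\Delta_t$ around a cycle, using \eqref{eq:pred}. On the first and
third sides $p_t-p_t^m=O(1/n)$, so $\Delta_t$ changes by $o(1)$. On the fourth
side every order predicts less than $\rho$, so neither strategy buys. On the
second side every order predicts more than $\rho$. There $\Delta_t$ has the
same increments as $\log(Q/Q_m)=\log w_m-\log\pi_t(m)$, so it decreases by
$g\log n+O(1)$ in all.

Thus $\Delta_t$ drops by at least a constant times $\sqrt{n\log n}$ during the
cycles, and it never rises more than $O(\log n)$ above $\Delta_n$. On the rest
of the interval $v_t=0$, and it changes by $O(1)$. It follows that
$\Delta_t\le-\gamma_0\sqrt{t\log t}$ for all large $t$, where $\gamma_0>0$ does
not depend on $\gamma$. By Lemma \ref{lem:single},
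\[
\log\K_t^{m,+}\le\Psi_t\le Ct(u_t^2+v_t^2)+O(1)
\le C'\gamma^2\sqrt{t\log t}+O(\log t).
\]
Choose $\gamma$ so small that $C'\gamma^2+\gamma<\gamma_0$. Since
$\bar x_t=\epsilon+O(1/n)$ at some round of each interval, the path has the
required properties.
\end{proof}

\section{Capital process for infinitely many orders}
\label{sec:infinite}

We now state the main result.

\begin{theorem}
\label{thm:infinite}
Let $0<\rho<1$ and $\alpha,\beta>0$, and let $(w_k)$ be any weights with $S$
infinite. There are $\eta>0$ and a path on which $\K_n^+\to0$ and
\[
\bar x_n\ge\eta,\qquad \K_n^+\le e^{-\eta n}
\]
hold together for infinitely many $n$. In particular, the Bayesian strategy of
the one-sided game does not weakly force the one-sided SLLN.
\end{theorem}

By \eqref{eq:twosided}, the capital of the same Bayesian would be
exponentially large at these times if he were allowed to sell.

The difficulty is that Reality must make Skeptic lose exponentially without
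letting him become rich first. We let her randomize, and then select one
realization. Call a random continuation of $\xi^{n_0}$ \emph{safe} if, in each
round $t>n_0$ with $p_t>\rho$, the conditional probability of heads is at most
$\rho$. For $\delta>0$ let
\[
G_n=\#\{t:\ n_0<t\le n,\ p_t\ge\rho+\delta\}.
\]

\begin{proposition}
\label{prop:main}
If $S$ is infinite, there are $\delta,\gamma>0$ with the following property.
For every finite path $\xi^{n_0}$ there are arbitrarily large $n$ for which
some safe continuation up to round $n$ satisfies $E[G_n]\ge2\gamma n$.
\end{proposition}

We prove this in Section \ref{sec:reality}.

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
If $r\le\rho<p$, then
\[
r\sqrt{\frac p\rho}+(1-r)\sqrt{\frac{1-p}{1-\rho}}
\le\sqrt{p\rho}+\sqrt{(1-p)(1-\rho)}\le e^{-(p-\rho)^2/2}.
\]
Hence $(e^{\delta^2G_t}\K_t^+/\K_{n_0}^+)^{1/2}$ is a supermartingale under a
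safe continuation. It reaches $2/\gamma$ with probability at most $\gamma/2$.
On the other hand $G_n\le n$, so the continuation of Proposition
\ref{prop:main} has $P(G_n\ge\gamma n)\ge\gamma$. Put $\tau=\delta^2\gamma/2$.
For large $n$ there is therefore a realization with
\begin{equation}
\label{eq:loss}
\K_t^+\le4\gamma^{-2}\K_{n_0}^+\quad(n_0\le t\le n),\qquad \K_n^+\le e^{-\tau n}.
\end{equation}

Reality now uses this loss to pay for a surplus of heads. Fix an integer $M$
with $\rho+3/M<1$ and $9/(M\rho(1-\rho))\le\tau/4$. She continues for $Mn$
rounds with independent tosses of bias $\rho+3/M$. Let $F$ be the event that
$\K^+$ reaches $e^{-\tau n/2}$ in these rounds. Under bias $\rho$ the capital
is a martingale, so $F$ has probability at most $e^{-\tau n/2}$. The
likelihood ratio of the two laws has second moment
\[
\Bigl(1+\frac9{M^2\rho(1-\rho)}\Bigr)^{Mn}\le e^{\tau n/4}
\]
under bias $\rho$. By the Schwarz inequality, $F$ has probability at most
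$e^{-\tau n/8}$ under Reality's law. Also the sum of $y_t-\rho$ over these
rounds has mean $3n$, and exceeds $2n$ with probability tending to one. So for
large $n$ some realization keeps $\K^+$ below $e^{-\tau n/2}$ and ends with
$\bar x_{(M+1)n}\ge1/(M+1)$.

Repeat both steps indefinitely, with $n$ increasing to infinity. By
\eqref{eq:loss} the capital tends to zero. The theorem holds with
$\eta=\min(1,\tau/2)/(M+1)$.
\end{proof}

\section{Strategies of Reality}
\label{sec:reality}

In this section we prove Proposition \ref{prop:main}. Reality selects a large
order $k\in S$ and plays a pattern which is visible to order $k$ but not to
any lower order. If the weights decrease very fast, she teaches order $k$ a
false bias while its posterior weight is still negligible, and promotes it
afterwards. Otherwise she promotes it first, and lets sampling noise create
the false biases.

Asymptotic notation refers to $k\to\infty$, with all other parameters and the
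initial path fixed. Reality always begins by adding $3k$ tails to $\xi^{n_0}$.
The $O(k)$ moves made up to that point will be called the initial moves.

Both strategies use the run-length limited source of maximal entropy
\cite{parry}. For $d\ge1$, call a word \emph{$d$-sparse}, or sparse, if any
two of its heads are separated by at least $d$ tails. Define $\theta\in(0,1)$
and $q$ by
\[
\theta+\theta^{d+1}=1,\qquad q=\theta^{d+1}=1-\theta<1/2 .
\]
As $d\to\infty$ we have $\theta\to1$ and $q\to0$. The source $\mu$ gives heads
with probability $q$ if the last $d$ moves are tails, and gives tails
otherwise. It produces independent phrases $0$ and $10^d$, with probabilities
$\theta$ and $\theta^{d+1}$. So after a sparse past, every continuation $z$
which keeps it sparse satisfies
\begin{equation}
\label{eq:uniform}
\theta^{|z|+d}\le\mu(z\mid\text{past})\le\theta^{|z|-d}.
\end{equation}
After $d$ tails the upper bound improves to $\theta^{|z|}$. Hence the number
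of sparse words of length $j$ lies between $\theta^{-j}$ and $\theta^{-j-d}$.
We also write $\mu$ for the stationary law. It is a stationary renewal process,
and so it is invariant under time reversal.

Let $k>2d$. Call a sparse word $z$ of length $k-1$ \emph{open} if it begins
and ends with $d$ tails. By reversibility, $\mu(1z)=q\mu(z)$ for open $z$. By
\eqref{eq:uniform},
\[
\sum_{z\text{ open}}\mu(1z)\ge\varphi:=\mu(1)\theta^{2d}.
\]
Put $a_1=(1+\rho)/2$, and take $d$ so large that $q<\rho$. For
$a\in[q,a_1]$ let $\mu^a$ be the chain of order $k$ which agrees with $\mu$,
except that for open $z$ the probability of heads is
\[
a\ \text{ in the context }1z,\qquad
a'=\frac{q(1-a)}{1-q}\ \text{ in the context }0z .
\]
Since $qa+(1-q)a'=q$, the law of $\mu$ on words of length $k$ is stationary
for $\mu^a$. We use this stationary version. It has the following properties.
\begin{itemize}
\item $\mu^a=\mu$ on words of length at most $k$, and $\mu^a$ is affine in $a$
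on words of length $k+1$.
\item Every conditional probability of heads is at most $a$.
\item Every transition probability is between $1-a_1$ and $1/q$ times that of
$\mu$. It is smaller than that of $\mu$ only if the outcome, or the move $k$
rounds earlier, is a head.
\end{itemize}

\begin{lemma}
\label{lem:lln}
Let $\epsilon>0$. If $d$ is large enough, the following hold as $k\to\infty$,
uniformly in $n\ge e^{\epsilon k}$ and $a\in[q,a_1]$.
\begin{enumerate}
\item[\rm(i)] Every sparse word $z$ with $|z|\le3k$ has
$\mu^a(z)\ge n^{-1/20}$. So there are at most $n^{1/20}$ such words of each
length.
\item[\rm(ii)] Run $\mu^a$ for $n$ rounds, after a past whose last $3k$ moves
are sparse. With probability $1-o(1)$, for all $t\le n$ and all such $z$, the
word $z$ ends at $t\mu^a(z)+O(n^{2/3})$ of the first $t$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:uniform} and the third property, a continuation of length at most
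$4k$ which keeps the past sparse has conditional probability at least
\[
\theta^{4k+d}(1-a_1)^{8k/(d+1)+2}\ge e^{-\epsilon k/20}\ge n^{-1/20},
\]
if $d$ is large and then $k$ is large. Taking the continuation $0^dz$ gives
(i).

Consider the Markov chain formed by the last $3k$ moves. From every state it
is at $0^{3k}$ after $3k$ steps with probability at least $n^{-1/20}$. So the
total variation distance after $s$ steps between two copies is at most
$(1-n^{-1/20})^{\lfloor s/3k\rfloor}$. The sum of these distances is at most
$3kn^{1/20}$. Hence the count in (ii) has mean $t\mu^a(z)+O(kn^{1/20})$, and
its Doob martingale has increments $O(kn^{1/20})$. Since $k=O(\log n)$, the
Azuma--Hoeffding inequality bounds the probability of a deviation of $n^{2/3}$
from the mean by $\exp(-n^{1/5})$ for large $k$. A union bound over $t$ and $z$
completes the proof.
\end{proof}

\begin{lemma}
\label{lem:gap}
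In the setting of Lemma \ref{lem:lln}, let $n/2\le t\le n$ and
$a\in[\rho,a_1]$. Suppose that $\xi^t$ is sparse after the initial moves, and
that $N_t(z)=(1+o(1))\,t\mu^a(z)$ uniformly over sparse words of length $k+1$.
Then, with $\gamma_1=\varphi(\rho-q)^2$ and for large $k$,
\[
Q_k(\xi^t)\ge e^{-o(t)}\hat Q_k(\xi^t),\qquad
Q_k(\xi^t)\ge e^{\gamma_1t}\max_{j<k}Q_j(\xi^t).
\]
\end{lemma}

\begin{proof}
At most $n^{1/20}+O(k)$ different $k$-contexts occur, so the first inequality
follows from \eqref{eq:regret}. Let $f(c)=N_t(c1)/T_t(c)$, and let $c'$ be $c$
without its first letter. For open $z$ we have $f(1z)=a+o(1)$ and
$f(z)=q+o(1)$. By Pinsker's inequality,
\[
\log\frac{\hat Q_k}{\hat Q_{k-1}}=\sum_{|c|=k}T_t(c)D(f(c)\|f(c'))
\ge(2-o(1))\,\varphi(\rho-q)^2t .
\]
Finally, $Q_j\le\hat Q_j\le\hat Q_{k-1}$ for $j<k$.
\end{proof}

Put $\lambda_j=\log(1/w_j)$, so that $\lambda_j=\infty$ for $j\notin S$. We
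distinguish two cases.

\begin{proof}[Proof of Proposition \ref{prop:main} for rapidly decreasing weights]
\ Suppose that for some $\epsilon>0$ we have $\lambda_j\ge e^{2\epsilon j}$
for all large $j$. Then $\lambda_je^{-\epsilon j}\to\infty$. Minimizing this
sequence over its tails, we find infinitely many $k\in S$ such that
$\lambda_j\ge e^{\epsilon(j-k)}\lambda_k$ for all $j\ge k$. For such $k$ and
fixed $r\ge0$,
\begin{equation}
\label{eq:tail}
\sum_{j\ge k+r}w_j\le2\exp(-e^{\epsilon r}\lambda_k)
\end{equation}
when $k$ is large. Choose $d$ by Lemma \ref{lem:lln}, an integer
$L\ge2/\gamma_1$, and an integer $r$ with $e^{\epsilon r}\ge2L$. Put
$n_1=\lfloor\lambda_k\rfloor$ and $n=2Ln_1$.

After the initial moves, Reality plays $\mu=\mu^q$ up to round
$\lfloor n_1^{0.9}\rfloor$, then $\mu^{a_1}$ up to round $n_1$, and then
$\mu^\rho$ up to round $n$. If $p_t>\rho$ ever occurs in the second phase, she
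plays only tails from then on. This continuation is safe. We analyze the
process without this stopping rule, on the event that Lemma \ref{lem:lln}(ii)
holds in all three phases. This event has probability $1-o(1)$, and we first
check that the rule is never invoked on it.

In the second phase, each sparse word $z$ of length at most $k$ has
$N_t(z)=t\mu(z)+O(n^{2/3})$, and $t\mu(z)$ is at least of order $n^{0.85}$.
Hence every order $j<k$ predicts at most $q+o(1)$. By \eqref{eq:twosided} and
\eqref{eq:tail}, the orders $j\ge k$ have total posterior weight at most
$2^{n_1}e^{-n_1+O(\log n)}=o(1)$. Thus $p_t\le q+o(1)<\rho$ throughout this
phase.

Now let $n/2\le t\le n$. Uniformly over sparse $z$ with $|z|\le3k$,
\begin{equation}
\label{eq:mixcounts}
N_t(z)=(1+o(1))\bigl(n_1\mu^{a_1}(z)+(t-n_1)\mu^\rho(z)\bigr),
\end{equation}
because the main term is at least of order $n^{0.95}$ and the error is
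$O(n^{0.9})$. On words of length $k+1$ the main term is $t\mu^a(z)$ for some
$a\in[\rho,a_1]$. By Lemma \ref{lem:gap}, the orders below $k$ have posterior
weight at most $e^{\lambda_k-\gamma_1t}=o(1)$. By \eqref{eq:twosided} and
\eqref{eq:tail}, the orders above $k+r$ have posterior weight at most
$2^ne^{-n+O(\log n)}=o(1)$.

Suppose that the $k$-context of round $t+1$ is $1z$ with $z$ open. Let $c$ be
its $j$-context, where $k\le j\le k+r$. The laws $\mu^{a_1}$ and $\mu^\rho$
agree on the first $k$ letters of $c$, and at most $r$ transitions follow.
Hence $\mu^{a_1}(c)\ge(q(1-a_1))^r\mu^\rho(c)$. Also $\mu^a(c1)=a\mu^a(c)$. By
\eqref{eq:mixcounts},
\[
p^j_{t+1}\ge\rho+2\delta-o(1),\qquad\text{where}\quad
2\delta=\frac{(a_1-\rho)(q(1-a_1))^r}{2L}.
\]
So $p_{t+1}\ge\rho+\delta$ in all these rounds. By \eqref{eq:mixcounts} their
number is at least $(\varphi-o(1))n/2$. The proposition holds with
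$\gamma=\varphi/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main} for all other weights]
\ Fix a sparsity parameter $d_0$ whose source $\mu_0$ has $q_0<\rho$. Let
$\theta_0=1-q_0$ and $N=\lceil\theta_0^{-k}\rceil$. Since we are not in the
previous case, $\lambda_k=o(N)$ along an infinite sequence of $k\in S$. We take
$k$ in this sequence. Choose $d\ge d_0$ by Lemma \ref{lem:lln}, with
$\epsilon=\log(1/\theta_0)$.

Let $A\ge2$ and $L>2A$ be integers, to be fixed below, and put $n_1=AN$ and
$n=LN$. After the initial moves, Reality plays $\mu^\rho$ (with parameter $d$)
up to round $n_1$, and then $\mu_0$ up to round $n$. The conditional
probability of heads never exceeds $\rho$, so this continuation is safe. Let
$R_t$ be the probability, under her law, of the moves she has made up to round
$t$ after the initial ones. For $t\ge n_1$ put $P_t=R_t/R_{n_1}$. The constants
$C,C_1,\gamma_1,\dots,\gamma_4$ below depend neither on $A$ and $L$ nor on the
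initial path.

\smallskip
\emph{Step 1: order $k$ stays close to Reality's law.}
With probability $1-o(1)$, Lemma \ref{lem:gap} applies at $t=n_1$. Consider the
chain of order $k$ which in each round follows $\mu^\rho$ with probability
$1-1/N$ and tosses a fair coin otherwise, with any rule in non-sparse
contexts. It shows that $\hat Q_k(\xi^{n_1})\ge e^{-o(N)}R_{n_1}$. Hence
\begin{equation}
\label{eq:step1a}
Q_k(\xi^{n_1})\ge e^{-o(N)}R_{n_1}.
\end{equation}
Call a $k$-context old if it is the context of some round up to $n_1$. There
are $O(N^{1/20})$ old contexts. By \eqref{eq:uniform}, the expected number of
rounds in $(n_1,n]$ with an old context is $O(N^{1/20})$. Each of them
decreases $\log Q_k$ by $O(\log N)$, so their total effect is $o(N)$ with
probability $1-o(1)$.

To the other contexts we apply \eqref{eq:regret}, comparing with the
transition probabilities of $\mu_0$. At most $CN$ of them occur, and they have
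at most $LN$ visits in all. By concavity, the sum of $\log(1+T_t(c))$ over them
is at most $CN\log L$. So with probability $1-o(1)$,
\begin{equation}
\label{eq:step1b}
w_kQ_k(\xi^t)\ge Q_k(\xi^{n_1})\,P_t\,e^{-CN\log L-o(N)},\qquad n_1\le t\le n .
\end{equation}

\smallskip
\emph{Step 2: the lower orders.}
The process $\sum_{j<k}w_jQ_j(\xi^t)/P_t$, $t\ge n_1$, is a nonnegative
supermartingale. By Lemma \ref{lem:gap} and Ville's inequality, with
probability $1-o(1)$,
\begin{equation}
\label{eq:step2}
\sum_{j<k}w_jQ_j(\xi^t)\le Ne^{-\gamma_1AN}Q_k(\xi^{n_1})\,P_t,\qquad
n_1\le t\le n .
\end{equation}

\smallskip
\emph{Step 3: the much higher orders.}
Put $\gamma_2=\theta_0^{2d_0+1}/5$. Let $r$ be the least integer with
$4A\theta_0^{r-d_0}\le5\gamma_2/2$, and let $J=k+r$. Note that $2^r\le A^C$.
Let $W$ be the number of rounds $i\in(n_1+J,2n_1]$ such that $y_{i-1}=1$ and
the $J$-context of round $i$ is not that of any earlier round.

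By \eqref{eq:uniform}, $P(y_{i-1}=1)\ge5\gamma_2$. Given the moves before round
$i-J$, equality of the $J$-contexts of round $i$ and of a fixed earlier round
prescribes $y_{i-J},\dots,y_{i-1}$ one after another. This is so even if the
two contexts overlap. Its probability is therefore at most
$\theta_0^{J-d_0}$. The union over the earlier rounds has probability at most
$2AN\theta_0^{J-d_0}\le5\gamma_2/2$. Hence $E[W]\ge(5\gamma_2/2)(AN-J)$. As
$W\le AN$, the event
\[
F=\{W\ge\gamma_2AN\}
\]
has probability at least $\gamma_2$ for large $k$.

For $j>J$, let $\tilde Q_j$ have the same conditional probabilities as $Q_j$,
except that after round $n_1$ it predicts with certainty that a head is
followed by a tail. This prediction is always correct on Reality's path. In
each round counted by $W$ the $j$-context is new as well, so $Q_j$ gives that
tail the probability $\beta/(\alpha+\beta)$. Thus
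$Q_j(\xi^t)\le(\beta/(\alpha+\beta))^W\tilde Q_j(\xi^t)$ for $t\ge2n_1$.

The process $\sum_{j>J}w_j\tilde Q_j(\xi^t)/R_t$ is a nonnegative
supermartingale, starting from at most one. So on $F$, outside an event of
probability $1/N$,
\begin{equation}
\label{eq:step3}
\sum_{j>J}w_jQ_j(\xi^t)\le
N\Bigl(\frac\beta{\alpha+\beta}\Bigr)^{\gamma_2AN}R_t,\qquad 2n_1\le t\le n .
\end{equation}
Combining \eqref{eq:step1a}--\eqref{eq:step3}, we find $\gamma_3>0$ such that
on $F$, outside an event of probability $o(1)$,
\begin{equation}
\label{eq:posterior}
\sum_{j\notin[k,J]}\pi_t(j)\le\exp\bigl(-(\gamma_3A-C\log L-o(1))N\bigr),
\qquad 2n_1\le t\le n .
\end{equation}

\smallskip
\emph{Step 4: the orders from $k$ to $J$ are misled together.}
We first show that after any $d_0$-sparse past, a given $d_0$-sparse word $c$
of length $k$ is the context of one of the next $N$ rounds of $\mu_0$ with
probability at least some $\gamma_4>0$. Let $X$ count these rounds, omitting
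the first $k+d_0$. Applying \eqref{eq:uniform} to $0^{d_0}c$ gives
$E[X]\ge(N-k-d_0)\theta_0^{k+2d_0}$, which is bounded away from zero. Given
that a round has context $c$, the round $s$ steps later has context $c$ with
probability at most $\theta_0^{\min(s,k)-d_0}$. The sum of these bounds over
$s\le N$ is at most $C$. So $E[X^2]\le(1+2C)E[X]$, and the claim follows from
$P(X>0)\ge E[X]^2/E[X^2]$.

Now condition on $\xi^{2n_1}$, which determines $F$. There are at least
$\theta_0^{d_0}N/2$ words of length $k$ which are $d_0$-sparse and end in
$d_0$ tails. Put $C_1=8\theta_0^{-d_0}$. Since only $2AN$ rounds have been
played, at least $\theta_0^{d_0}N/4$ of these words satisfy
$T_{2n_1}(c)\le C_1A$. Let $m$ be the least positive integer with
\[
\frac{\alpha+m}{\alpha+\beta+m+C_1A}\ge a_1,
\]
and set $L=2A+m2^r+1$.

For each of these words $c$, let $E_c$ be the event that $c$ is the context of
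at least $m2^r+1$ rounds in $(2n_1,n]$, and that the first $m2^r$ of them are
heads. Using the claim repeatedly, we get
\[
P(E_c\mid\xi^{2n_1})\ge(\gamma_4q_0)^{m2^r+1}.
\]
The word $c$ is the suffix of $2^r$ words of length $J$. So on $E_c$, one
$J$-context occurs in at least $m+1$ of the first $m2^r+1$ of these rounds.
Consider the round of its $(m+1)$-st occurrence among them. For every
$j\in[k,J]$, the current $j$-context has been followed by heads at least $m$
times. It has been followed by tails at most $C_1A$ times, because it ends in
$c$. Hence all orders in $[k,J]$ predict at least $a_1$ in this round.
Different words $c$ give different rounds.

\smallskip
\emph{Step 5: choice of $A$.}
We have $m\le CA$ and $2^r\le A^C$, so $\log L\le C\log A$. Therefore we can
fix $A$ so large that the bound in \eqref{eq:posterior} is $o(1)$. On $F$,
outside an event of probability $o(1)$, each round found in Step 4 then has
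$p_t\ge a_1-o(1)\ge\rho+\delta$, where $\delta=(1-\rho)/4$. Consequently
\[
E[G_n]\ge\gamma_2\,\frac{\theta_0^{d_0}N}4\,(\gamma_4q_0)^{m2^r+1}-o(n).
\]
Since $n=LN$, this is at least a fixed positive multiple of $n$, and the
multiple does not depend on the initial path.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

For mixtures of Markov orders with a common beta prior, the one-sided theorem
of \cite{ktt} keeps its rate for a single order, holds with the square root of
that rate for finitely many orders (at least two), and is false for infinitely
many.

The cause is that Bayes' rule weights the orders by their two-sided capitals,
which include gains from sales that Skeptic never made. If he takes positive
parts first and mixes afterwards, his capital is $\sum_kw_k\K_n^{k,+}$. This
strategy also only buys. By Theorem \ref{thm:single} it weakly forces the
one-sided SLLN at the rate $O(\sqrt{\log n/n})$ for all weights. It has a
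smaller expected log capital under $Q$ whenever the two strategies differ.

The violation in Theorem \ref{thm:infinite} cannot be arbitrarily large. The
negative part gains only on tails, so $\K_n^-\le(1-\rho)^{-(n-h_n)}$. With
$f=h_n/n$ and the binary entropy function $H$, \eqref{eq:twosided} gives
\[
\log\K_n^+\ge n\bigl(f\log(1/\rho)-H(f)\bigr)-O(\log n).
\]
In the fair-coin game, bounded capital therefore implies
$\limsup_nh_n/n<0.773$. We have not determined the largest attainable
frequency, or the sharp factor in Theorem \ref{thm:finite}. Our paths violate
the law along a subsequence, and we do not know for which weights Reality can
also achieve $\liminf_n\bar x_n>0$. Context-tree priors, and mixtures which
include the block priors of \cite{tkt}, are not covered by our proofs.

\end{document}
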